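# A DEGREE LAW FOR CERTIFYING POLYNOMIAL TASK SETS WITH A GUARD BAND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A controller may meet its specification on a region of $\mathbb R^d$ that is disconnected, singular, or badly conditioned. Identifying the physical parameter to accuracy $r$ takes order $d/r^2$ vector measurements with unit noise. We ask how many are needed only to certify membership, when the region is described by a fixed number of polynomial inequalities of fixed degree $k$. If parameters within $r$ of the boundary may be classified either way, the worst-case answer has order $d^{1-1/k}/r^2$. The upper bound assumes nothing about the coefficients or the boundary, and requires only independent, centered noise of bounded covariance. For $k\ge3$, we also obtain matching bounds for every narrower guard band on the unsafe side, both for one inequality and for three or more. A single inequality behaves differently in odd and even degree. Under standard Gaussian noise, the sublinear rates can be attained up to a logarithmic factor with $O(d\log d)$ polynomial evaluations.

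## 1 INTRODUCTION

Certifying a controller asks for one bit about the physical system, while identifying the system asks for every parameter. Anonymous (2027) exploit this difference for a scalar parameter. They verify a task set through polynomial rollouts and calibrate a test at its boundary. They also show that boundary calibration can fail in two dimensions. Their general multivariate alternative covers the entire unsafe set by a net and comes with no power guarantee.

This leaves a basic question. With many uncertain parameters, can a verified task be certified from far fewer measurements than identification requires?

Particular shapes give different answers. The cost is independent of $d$ for a half-space, of order $\sqrt d$ for detecting departure from a point, and nearly linear in $d$ for an orthant (Baraud, 2002; Blanchard et al., 2018). Functional estimation applies when derivatives are bounded and the two hypotheses differ by a known amount in function value (Koltchinskii & Li, 2023). The polynomials produced by a verifier come with neither guarantee.

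We show that a bound on the degree and number of polynomials suffices, provided the test has a guard band outside the safe set. With equal margins on both sides, the optimal dependence on dimension is $d^{1-1/k}$. We then determine how thin the guard band can be before this saving disappears.

The rule does not estimate the task polynomials at the true parameter, where they may be far smaller than their estimation errors. It estimates them at a nearby point at which they are large. That point is also unknown, but unbiased measurements of it can be formed from the data.

**Scope.** A measurement is a noisy copy of the whole parameter vector, and distances are Euclidean. Optimality is in the worst case over tasks, up to constants depending on the degree and number of polynomials. These constants are large, so the results concern growth with dimension and not very small measurement budgets.

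## 2 THE MULTIVARIATE PROBLEM AND ITS CONTRACTS

Let $\mathcal S_{k,L}$ consist of the sets $S\subseteq\mathbb R^d$ whose membership is an arbitrary function of

$$\big(\operatorname{sign}P_1(\theta),\dots,\operatorname{sign}P_L(\theta)\big),\tag{1}$$

where the $P_i$ are nonconstant real polynomials of degree at most $k$. A finite rollout with ReLU feedback, clipping and polynomial contact laws has such a task set. Here $L$ counts guards and terminal conditions over all branches, and can be exponential in the horizon.

We observe independent $X_1,\dots,X_n\sim N(\theta,I_d)$ unless another noise model is stated. Write $B(x,r)$ for the closed ball. Fix a *clearance* $r>0$ and a *guard band* $0\le\rho\le r$. A possibly randomized rule must satisfy

$$\mathbb P_\theta(\text{certify})\le 1/20\quad\text{whenever }B(\theta,\rho)\cap S=\varnothing,\tag{2}$$

$$\mathbb P_\theta(\text{certify})\ge 19/20\quad\text{whenever }B(\theta,r)\subseteq S.\tag{3}$$

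Majority voting reduces both errors to $\delta$ at a factor $O(\log(1/\delta))$ in measurements. Let $N_{k,L}(d,\rho,r)$ be the least $n\ge1$ for which every $S\in\mathcal S_{k,L}$ has such a rule.

For $\rho=0$, (2) is the fixed-task contract of Anonymous (2027). A positive guard band is an indifference zone, and a verifier can supply it. If the verifier proves $S+B(0,\rho)\subseteq S_{\rm true}$, then (2) bounds false certification at every truly failing parameter. Only the inner set $S$ then needs a description of the form (1).

The baseline is a shared confidence ball, which certifies when $B(\bar X,r/2)\subseteq S$. By Markov's inequality, $\lceil80d/r^2\rceil$ measurements suffice for every $\rho$.

Table 1: Cost of three contracts at clearance $r\le1$, for fixed $k\ge3$ and $L$.

| Rule | Protected claim | Worst-case order |
|---|---|---|
| Shared confidence ball | $\theta\in S$, for $S$ chosen after measuring | $d/r^2$ |
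| Best fixed-task rule, $\rho=0$ | $\theta\in S$ | $d/r^2$ |
| Best fixed-task rule, $\rho=r$ | $\theta\in S+B(0,\rho)$ | $d^{1-1/k}/r^2$ |

## 3 THE DEGREE LAW

**Theorem 1 (Measurement cost of polynomial certification).** *Fix $k\ge3$ and $L\ge1$, excluding the case where $L=2$ and $k$ is odd. For all $d\ge1$, $r>0$ and $0\le\rho\le r$,*

$$N_{k,L}(d,\rho,r)\asymp 1+\min\left\{\frac d{r^2},\ \frac{d^{1-1/k}}{w^2}\right\},\qquad w=\begin{cases}\rho^{1-1/k}r^{1/k},&L=1\text{ and }k\text{ odd},\\ \rho,&\text{otherwise}.\end{cases}\tag{4}$$

*The implied constants depend only on $k$ and $L$, and $1/0=\infty$.*

The excluded case lies between $L=1$ and $L=3$, whose rates agree when $\rho=r$. Hence, for every fixed $k,L\ge1$,

$$N_{k,L}(d,r,r)\asymp1+d^{1-1/k}/r^2.$$

For $k\le2$, this uses Theorem 2 below and the classical lower bounds for two points and for a point against a sphere (Baraud, 2002).

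Formula (4) also locates the transition. The second term improves on identification by an unbounded factor exactly when $\rho/r\gg d^{-1/(2k)}$. For one inequality of odd degree, the threshold is $d^{-1/(2k-2)}$.

### 3.1 TESTING A NEARBY PARAMETER

**Theorem 2 (Certification under bounded covariance).** *Let $k,L\ge1$ and $0<\rho\le r$. Suppose the measurements are independent, with mean $\theta$ and unknown covariance at most $I_d$. Every $S\in\mathcal S_{k,L}$ has a rule satisfying (2) and (3) with at most*

$$(k+1)\left\lceil CL^5d^{1-1/k}/\rho^2\right\rceil$$

*measurements, where $C$ is absolute. If $L=1$ and $k\ge3$ is odd, $\rho$ can be replaced in this bound by $\rho^{1-1/k}r^{1/k}$.*

The rule uses the *polar form* $\widetilde P$ of a polynomial $P$. This is the symmetric function of $k$ vectors that is affine in each and satisfies $\widetilde P(x,\dots,x)=P(x)$.

**Algorithm 1** Certify by shrinking toward anchors

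Require: polynomials $P_i$, guard band $\rho$, radius $R>\rho$, threshold $\eta$.

1. Form the means $y,Y_1,\dots,Y_k$ of $k+1$ batches of $\lceil100d/R^2\rceil$ measurements.
2. Let the *anchor* $z_i$ maximize $|P_i|$ on $B(y,3R)$. Put $M_i=|P_i(z_i)|$.
3. Draw $t$ uniformly from $\Delta=\{t\in[0,\infty)^L:\sum_it_i\le\rho/(4R)\}$. Define $F_t(x)=x+\sum_it_i(z_i-x)$.
4. Compute $\widehat q_i=\widetilde P_i(F_t(Y_1),\dots,F_t(Y_k))$.
5. Certify if $|\widehat q_i|>\eta M_i$ for every $i$ and the signs of the $\widehat q_i$ form a pattern belonging to $S$. Otherwise abstain.

**Why it works.** When the pilot $y$ is within $R$ of $\theta$, the point $F_t(\theta)$ is within $\rho$ of $\theta$. Since $F_t$ is affine, $F_t(Y_j)$ measures that point without bias. The estimation error is about $M_i/\sqrt d$. On the segment from $\theta$ to $z_i$, the polynomial reaches size $M_i$, so it must already reach about $(\rho/R)^kM_i$ near $\theta$. Its sign is therefore visible for $R$ as large as a constant times $\rho d^{1/(2k)}$.

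For one polynomial of odd degree, a safe ball of radius $r$ gives more. A large leading coefficient would force a sign change inside that ball, and this replaces one factor of $\rho$ by $r$. Appendix A has the proof.

### 3.2 WHY A THINNER GUARD BAND COSTS MORE

The lower bound splits the parameter into a block of size about $\rho$ and a block of size about $r$. A random cubic form couples them so that, near the true parameter, failure is possible only in a narrow region that the observer cannot locate. A second random form, of degree $k$, decides whether that region actually fails.

The first form may itself be detectable from the data. We therefore condition on it and show that it reveals too little about the small block to expose the second form. Appendix C gives the construction and the calculation.

## 4 FROM THE STATISTICAL RULE TO A COMPUTATION

Step 2 of Algorithm 1 is a global polynomial optimization. Gaussian noise allows us to avoid it.

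**Theorem 3 (Certification from polynomial evaluations).** *Fix $k,L\ge1$ and let $0<\rho\le r$. Under $N(\theta,I_d)$ measurements, (2) and (3) can be achieved for every $S\in\mathcal S_{k,L}$ with*

$$O_{k,L}\big((1+d^{1-1/k}/\rho^2)\log(2d)\big)$$

*measurements and $O_{k,L}(d\log(2d))$ exact evaluations of the $P_i$. The remaining work is polynomially many real-arithmetic and random-sampling operations, and one query of the sign rule. If $L=1$ and $k\ge3$ is odd, $\rho$ can be replaced by $w$ in the measurement bound whenever the second term attains the minimum in (4).*

An anchor only needs to be large compared with the estimation error. If it is not, the Poincaré inequality says that a noisy gradient is large. A line search along that gradient then doubles the anchor's value with constant probability. This can happen only $O(\log d)$ times, as Appendix B shows. No cover of the unsafe set is constructed.

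## 5 RELATED WORK AND LIMITS OF THE CONTRIBUTION

**Testing regions.** Anonymous (2027) supply the certification problem and its polynomial task sets. Blanchard et al. (2018) is the closest work on Euclidean separation; it treats half-spaces, balls, orthants and rounded convex sets. Kania et al. (2025) study tolerant testing of $\ell_p$ norms. Comminges & Dalalyan (2013) study quadratic functionals, with separation measured in function value. Sturma et al. (2022) obtain asymptotic validity for polynomial constraints at singular points. To our knowledge, no earlier result gives the minimax Euclidean rate over all sets of a given degree, or its dependence on two margins.

**Functional estimation.** Unbiased estimation of Taylor polynomials goes back to Ibragimov et al. (1987). Lemma 5 is a version of the multilinear sample-splitting bound of Koltchinskii & Li (2023), which already contains the factor $d^{-1/2}$. The new step is the anchored displacement, which turns a geometric margin into a measurable value without normalizing the polynomials. Its random component resembles smoothed analysis (Spielman & Teng, 2004).

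**Borrowed tools.** We use polar forms (Ramshaw, 1989), polynomial small-ball inequalities (Brudnyi & Ganzburg, 1973; Carbery & Wright, 2001), and simulation extrapolation (Cook & Stefanski, 1994). Second-moment bounds for spiked tensors, and their use against recovery of a planted signal, are established methods (Montanari et al., 2015; Banks et al., 2018). Our lower bound adds the two-scale geometry and the conditional comparison it requires.

## 6 CONCLUSION

With a guard band comparable to the clearance, every task described by a fixed number of degree-$k$ inequalities can be certified at dimension cost $d^{1-1/k}$, and some require it. Theorem 1 describes how this saving is lost as the band narrows. We have not determined the optimal dependence on $L$, the unequal-margin rate for two inequalities of odd degree, or whether the logarithm in Theorem 3 is necessary.

## A COMPLETE PROOF OF THE UPPER BOUND

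We assume $S\ne\mathbb R^d$, since otherwise the rule can always certify.

### A.1 EXTRAPOLATION ALONG A LINE

**Lemma 4.** *Let $0<a\le1$ and $q(s)=\sum_{\ell=0}^kc_\ell(s/a)^\ell$. Suppose $|q(\ell a/k)|\le\mu$ for $\ell=0,\dots,k$. Then $\sum_\ell|c_\ell|\le11^k\mu$, and hence $|q(1)|\le11^k\mu a^{-k}$. If $k$ is odd and $q(b)q(-b)\ge0$ for some $b\ge a$, then*

$$|q(1)|\le11^k\mu\,a^{1-k}(1+1/b).$$

*Proof.* The Lagrange polynomial $\prod_{h\ne\ell}(kx-h)/(\ell-h)$ has absolute coefficient sum at most $(2k)^k/(\ell!(k-\ell)!)$. Summing over $\ell$ gives $(4k)^k/k!\le(4e)^k\le11^k$.

In the odd case,

$$|c_k|(b/a)^k\le\sum_{\ell<k}|c_\ell|(b/a)^\ell,$$

since otherwise $q(b)$ and $q(-b)$ would have strictly opposite signs. Thus $|c_k|\le11^k\mu a/b$. The remaining terms of $q(1)$ contribute at most $11^k\mu a^{1-k}$. ∎

### A.2 THE POLAR ESTIMATE

**Lemma 5.** *Suppose $\deg P\le k$ and $|P|\le M$ on $B(x,R)$. Let $\xi_1,\dots,\xi_k$ be independent and centered, with covariances at most $(R^2/d)I_d$. Then $\widetilde P(x+\xi_1,\dots,x+\xi_k)$ has mean $P(x)$ and variance at most $64^kM^2/d$.*

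*Proof.* Polarizing the degree-$k$ homogenization of $P$ gives

$$\widetilde P(x_1,\dots,x_k)=\frac1{k!}\sum_{\varnothing\ne I\subseteq[k]}(-1)^{k-|I|}|I|^kP\Big(\frac1{|I|}\sum_{i\in I}x_i\Big).$$

Hence $|\widetilde P|\le M':=(2e)^kM$ on $B(x,R)^k$. Expand

$$\widetilde P(x+h_1,\dots,x+h_k)=P(x)+\sum_{I\ne\varnothing}H_I((h_i)_{i\in I}),$$

with $H_I$ multilinear. Replace each $h_i$ by $\varepsilon_ih_i$, multiply by $\prod_{i\in I}\varepsilon_i$, and average over independent signs. This isolates $H_I$ and shows that $|H_I|\le M'\prod_{i\in I}(|h_i|/R)$.

The variables $H_I(\xi)$ are centered and pairwise uncorrelated. Fix $i_0\in I$. Given its other arguments, $H_I$ is a linear functional of $\xi_{i_0}$ with norm at most $(M'/R)\prod_{i\in I\setminus\{i_0\}}(|\xi_i|/R)$. The covariance bound and $\mathbb E|\xi_i|^2\le R^2$ give $\mathbb EH_I(\xi)^2\le M'^2/d$. Finally, $2^k(2e)^{2k}\le64^k$. ∎

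### A.3 THE ANCHORED TEST

We use the Brudnyi–Ganzburg inequality. If $E$ is a positive-volume subset of a convex body $\Delta\subset\mathbb R^L$ and $\deg q\le k$, then

$$\sup_\Delta|q|\le\big(4L\operatorname{vol}\Delta/\operatorname{vol}E\big)^k\sup_E|q|.\tag{5}$$

Put $\Gamma=(4R/\rho)^k$. When $L=1$ and $k$ is odd, we may instead take $\Gamma=(4R/\rho)^{k-1}(1+4R/r)$.

**Lemma 6.** *Let $0<\rho<R$. Fix anchors with $|z_i-\theta|\le4R$ and $M_i=|P_i(z_i)|>0$. Draw $t$ as in Algorithm 1 and put $q_i(t)=P_i(F_t(\theta))$. Suppose some estimates satisfy*

$$\mathbb E(\widehat q_i-q_i(t))^2\le K^2M_i^2/d,\tag{6}$$

*and set $\eta=10K\sqrt{L/d}$. If $B(\theta,\rho)\cap S=\varnothing$, Step 5 certifies with probability at most $0.01$. If $B(\theta,r)\subseteq S$, it certifies with probability at least $0.98$, provided*

$$2\eta(4400L^2)^k\Gamma<1.\tag{7}$$

*Proof.* With probability at least $0.99$, each error is at most $\eta M_i$. Estimates passing the threshold then have the true signs at $F_t(\theta)\in B(\theta,\rho)$. This proves the first claim.

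Suppose $B(\theta,r)\subseteq S$. Apply Lemma 4 to $s\mapsto P_i(\theta+s(z_i-\theta))$ with $a=\rho/(4R)$. It gives

$$M_i\le11^k\Gamma\sup_\Delta|q_i|.\tag{8}$$

For the alternative value of $\Gamma$, use $b=r/(4R)$. The sign condition holds because a single polynomial taking both strict signs on $B(\theta,r)$ also vanishes there, which would force $S=\mathbb R^d$.

If $\{|q_i|\le2\eta M_i\}$ occupied at least $1/(100L)$ of $\Delta$, then (5) and (8) would contradict (7). Thus, with probability at least $0.99$, every $|q_i(t)|$ exceeds $2\eta M_i$. When the errors are also at most $\eta M_i$, the rule certifies. ∎

### A.4 PROOF OF THEOREM 2

Set $R=cwd^{1/(2k)}$ with $0<c\le1$, where $w=\rho$ for the general bound and $w=\rho^{1-1/k}r^{1/k}$ for the odd-degree bound. By Markov's inequality, $|y-\theta|\le R$ with probability at least $0.99$. If $\rho\ge R$, it suffices to certify when $y\in S$.

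Otherwise run Algorithm 1 and condition on such a pilot. Then $|z_i-\theta|\le4R$, and $M_i>0$ because $P_i$ is nonzero. Also $B(F_t(\theta),R)\subseteq B(y,3R)$. Given $t$, the vectors

$$F_t(Y_j)-F_t(\theta)=\Big(1-\sum_it_i\Big)(Y_j-\theta)$$

satisfy Lemma 5. Therefore (6) holds with $K=8^k$.

For $w=\rho$, the left side of (7) is $20K\sqrt L\,(17600L^2c)^k$. This is below one when $c$ is a small absolute multiple of $L^{-5/2}$.

For the odd-degree bound, we may assume $r\le wd^{1/(2k)}=R/c$. Otherwise the confidence ball already meets the stated budget. Then $1+4R/r\le5R/(cr)$, so $\Gamma\le5(4c)^{k-1}\sqrt d$. Since $k\ge3$, a small absolute $c$ again gives (7).

Both error probabilities are at most $0.03$, and the batch size gives the claimed count. Together with the confidence ball, this also proves the upper bound in Theorem 1. ∎

## B FINDING ANCHORS WITHOUT GLOBAL OPTIMIZATION

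We prove Theorem 3. Choose $R$ and the batches as in A.4, now allowing $c$ to depend on $k$ and $L$. The case $\rho\ge R$ is unchanged. Otherwise condition on $|y-\theta|\le R$ and rescale so that $R=10\sqrt d$. Batch means then have covariance at most $I_d$. All anchors will lie in $B(y,3R)$.

### B.1 AN ESTIMATE CONTROLLED BY GRADIENTS

Put $\nu_\ell=1+\ell/k$ for $0\le\ell\le k$. Applying $F_t$ to a fresh batch mean and adding Gaussian noise produces points $U_\ell$ with conditional laws $N(F_t(\theta),\nu_\ell I_d)$. They need not be independent of each other. For the current anchors, define

$$G_i^2=\max_\ell\mathbb E|\nabla P_i(U_\ell)|^2,$$

where the expectation includes $t$.

For standard Gaussian $Z$, the function $\nu\mapsto\mathbb EP_i(x+\sqrt\nu Z)$ is a polynomial of degree at most $k$ whose value at zero is $P_i(x)$. Extrapolation from the $\nu_\ell$ gives weights $\omega_\ell$ for which $\widehat q_i=\sum_\ell\omega_\ell P_i(U_\ell)$ is unbiased for $q_i(t)$, given $t$. The coefficient bound in Lemma 4 gives $\sum|\omega_\ell|\le11^k$. The Gaussian Poincaré inequality and Minkowski's inequality yield

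$$\mathbb E(\widehat q_i-q_i(t))^2\le2\cdot11^{2k}G_i^2.\tag{9}$$

The $G_i$ vary little with the anchors. For a vector-valued polynomial $f$ of degree at most $k$, the Hermite expansion and Cauchy–Schwarz give

$$|f(x)|\le C_kd^{k/2}(1+|x|)^k(\mathbb E|f(Z)|^2)^{1/2}.$$

Consequently, the quantities $(\mathbb E|\nabla P_i(x+\sqrt\nu Z)|^2)^{1/2}$, for $x\in B(y,2R)$ and $1\le\nu\le2$, are within a factor $C_kd^k$ of one another. Thus $G_i$ always lies in a fixed interval $[g_i,C_kd^kg_i]$ with $g_i>0$.

### B.2 THE SEARCH

Start with $z_i=y$. In each round, draw a fresh $t$ and fresh points $U_\ell$. For every nonzero gradient, form the candidates

$$U_\ell+\frac hk\sqrt d\,\frac{\nabla P_i(U_\ell)}{|\nabla P_i(U_\ell)|},\qquad h=0,\dots,k.$$

Discard those outside $B(y,3R)$. Replace $z_i$ by the candidate with largest $|P_i|$ if this increases $M_i$.

The Carbery–Wright inequality states that, under any log-concave law, a nonzero polynomial $f$ of degree at most $D$ satisfies

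$$\mathbb P(|f|\le\gamma\,\mathbb E|f|)\le CD\gamma^{1/D}.$$

Apply it to $|\nabla P_i(F_t(\theta)+\sqrt{\nu_\ell}Z)|^2$ as a polynomial in $(t,Z)$, for the maximizing $\ell$. With probability at least $3/4$, the gradient has norm at least $c_kG_i$. With probability at least $35/36$, $|Z|\le6\sqrt d$, and all candidates on that line are retained. Lemma 4, applied to the linear coefficient, shows that one candidate has $|P_i|\ge11^{-k}\sqrt d\,|\nabla P_i(U_\ell)|$.

Hence there is $c_0=c_0(k)>0$ such that, given the past, the updated $M_i$ is at least $2c_0\sqrt d\,G_i$ with probability at least $1/2$. Here $G_i$ refers to the start of the round.

Call anchor $i$ *deficient* if $M_i<c_0\sqrt d\,G_i$. A successful update of a deficient anchor at least doubles $M_i$. It starts below $c_0\sqrt d\,C_kd^kg_i$ and ends at or above $2c_0\sqrt d\,g_i$. Since $M_i$ never decreases, this happens at most $J=\lceil C_k'\log(2d)\rceil$ times per anchor. The expected number of rounds starting with a deficient anchor is therefore at most $2LJ$.

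Run $200LJ$ rounds and use the anchors from the start of a uniformly chosen round. With probability at least $0.99$, none is deficient. With a fresh $t$ and batch, (9) then gives (6) with $K=\sqrt2\,11^k/c_0$. The calculations in A.4 give (7) for small enough $c$, and the total error is at most $0.04$.

Each gradient requires $(k+1)d$ evaluations, by interpolation along coordinate lines. This proves Theorem 3. ∎

## C COMPLETE PROOF OF THE LOWER BOUND

We may assume $d$ exceeds a constant depending on $k$. For smaller $d$, a half-space and the two-point bound $n\gtrsim r^{-2}$ suffice. We may also assume $\rho>0$, because a rule for $\rho=0$ works for every positive guard band.

### C.1 RANDOM TASKS

For one inequality, set $j=2\lfloor k/2\rfloor$. For three inequalities, set $j=k$. Put $i=k-j\in\{0,1\}$, so that $w^k=\rho^jr^i$. These two cases imply all the lower bounds in Theorem 1.

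Set $\alpha=1/100$. For a constant $\beta\ge1$ chosen below, put

$$\kappa=\lceil1024\beta^4\rceil,\qquad d_1=\lfloor d/(1+\kappa)\rfloor,\qquad d_2=\kappa d_1.$$

We work in $\mathbb R^{d_1}\times\mathbb R^{d_2}$. The task ignores any remaining coordinates, and their true values are zero.

Draw $v\in\{\pm d_1^{-1/2}\}^{d_1}$ and $x\in\{\pm d_2^{-1/2}\}^{d_2}$ independently and uniformly. For a label $b\in\{-1,0,1\}$, define

$$A=v\otimes v\otimes x+\frac W{\beta\sqrt{d_1}},\qquad T=b\,v^{\otimes j}\otimes x^{\otimes i}+\frac{W'}{\alpha\sqrt{d_1}},$$

where $W,W'$ have independent standard Gaussian entries. Write $A(u,y)=\langle A,u\otimes u\otimes y\rangle$ and $T(u,y)=\langle T,u^{\otimes j}\otimes y^{\otimes i}\rangle$. Put $T_0(u)=T(u,x)$.

By the standard net bound, a Gaussian tensor of order at most $k$ with all dimensions at most $D$ has multilinear operator norm at most $C_k\sqrt D$ with probability at least $0.99$. Thus the following hold on an event $\mathcal E$ of probability at least $0.95$:

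- The norms of $W$ and $W'$ are at most $C_k\sqrt{d_2}$.
- Their contractions with $x$ and $x^{\otimes i}$, respectively, have norms at most $C_k\sqrt{d_1}$.
- $|\langle W',v^{\otimes j}\otimes x^{\otimes i}\rangle|\le3$.

On $\mathcal E$, for large $d$, we have $|T_0(v)-b|\le1/4$. The multilinear form defining $T_0$ has norm at most $K_0=1+C_k/\alpha$, independently of $\beta$. Given any $\zeta>0$, we can choose $\beta$ large and then $c>0$ small so that, for all $u$ and all $|y-x|\le c$,

$$|A(u,y)-\langle v,u\rangle^2|\le\zeta|u|^2,\qquad|T(u,y)-T_0(u)|\le\zeta|u|^j.\tag{10}$$

Near $(v,x)$, both forms have Lipschitz constants depending only on $k$ and $\beta$.

**Lemma 7.** *In each case there are constants $\beta,c$ depending only on $k$, labels $b_+,b_-$, and a set $S(A,T)$ of the required description such that, on $\mathcal E$:*

1. *If $b=b_+$, every $(u,y)$ with $|y-x|\le c$ belongs to $S(A,T)$.*
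2. *If $b=b_-$, no $(u,y)$ with $|u-v|\le c$ and $|y-x|\le c$ belongs to $S(A,T)$.*

*Proof for three inequalities.* Take $b_+=0$ and $b_-=1$. Declare a point unsafe when

$$|u|^2<1+\gamma,\qquad A(u,y)>1-\gamma,\qquad T_0(u)>1/2.$$

Here $i=0$, so $T_0$ depends only on $T$. Use $\zeta=\gamma/2$ with $\gamma<1/2$. When $|y-x|\le c$, the first two inequalities imply $\langle v,u\rangle^2>1-2\gamma$. Hence $u$ is within $\sqrt{5\gamma}$ of $v$ or $-v$.

If $b=0$, then $|T_0(\pm v)|\le1/4$. For $\gamma$ small in terms of $k$ and $K_0$, the third inequality therefore fails. If $b=1$, all three hold at $(v,x)$ with slack at least $\gamma/2$. Decreasing $c$ proves the second claim.

*Proof for one inequality.* Take $b_\pm=\pm1$. Since $j$ is even,

$$\psi(s)=\tfrac2js^j+1-\tfrac2j$$

gives a polynomial $\psi(|u|)$. The arithmetic–geometric mean inequality gives $\psi(s)\ge s^2$, and also $\psi(s)\ge2s^j/j$. Let $S(A,T)=\{P\ge0\}$, where

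$$P(u,y)=\Lambda\big[\psi(|u|)-A(u,y)\big]+T(u,y).$$

This has degree at most $k$. Compare it with

$$P_0(u)=\Lambda\big[\psi(|u|)-\langle v,u\rangle^2\big]+T_0(u).$$

Suppose $b=1$. Because $T_0$ is even, there is $\gamma\in(0,1)$, depending only on $k$, such that $T_0(e)\ge1/2$ for unit vectors with $\langle v,e\rangle^2\ge1-\gamma$. Set $\Lambda=(1+jK_0)/\gamma$. We claim that $P_0(se)\ge2^{-j}\psi(s)$ for every unit $e$ and $s\ge0$.

If $\langle v,e\rangle^2<1-\gamma$, then $P_0\ge\Lambda\gamma\psi-jK_0\psi/2\ge\psi$. Otherwise,

$$P_0\ge(\psi-s^2)+s^j/2.$$

For $j=2$, the right side is $\psi/2$. For $j\ge4$ and $s\le1/2$, we have $s^2\le\psi/2$. For $s\ge1/2$, we have $s^j/2\ge2^{1-j}s^2$. The claim follows in each case.

Choose $\zeta=2^{-j}/(\Lambda+j/2)$. By (10), $|P-P_0|\le2^{-j}\psi$ when $|y-x|\le c$, which proves the first assertion. If $b=-1$, then $P_0(v)=T_0(v)\le-3/4$, so $P(v,x)\le-1/2$. Decreasing $c$ proves the second. ∎

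Now set

$$\theta=(\rho v/c,\ rx/c),$$

and rescale the two blocks of $S(A,T)$ by the same factors. Call the result $S$. Since $\rho\le r$, on $\mathcal E$ the label $b_+$ gives $B(\theta,r)\subseteq S$, while $b_-$ gives $B(\theta,\rho)\cap S=\varnothing$.

### C.2 THE LABEL REMAINS HIDDEN

Let $Y$ be the sample mean, which is sufficient, and let $Q_b$ be the law of $(Y,A,T)$. Define

$$\lambda_1=\frac{2n\rho^2}{c^2d_1},\qquad\lambda_2=\frac{2nr^2}{c^2d_1}\ge\lambda_1.$$

**Lemma 8.** *If $\lambda_2\le1/(64\beta^2)$ and $d_1(2\lambda_1)^j(2\lambda_2)^i\le1$, then $\chi^2(Q_{\pm1}\|Q_0)\le0.01$.*

*Proof.* Consider two conditionally independent posterior draws $(v,x)$ and $(v',x')$, with overlaps

$$p=\langle v,v'\rangle,\qquad p'=\langle x,x'\rangle.$$

Write $\mathbb E$ when the posterior is given $Y$, and $\mathbb E^*$ when it is given $(Y,A)$. Both expectations also average over the conditioning data. The Gaussian likelihood-ratio identity, applied to $T$ conditionally on $(Y,A)$, gives

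$$\chi^2(Q_{\pm1}\|Q_0)=\mathbb E^*\big[\exp(\alpha^2d_1p^jp'^i)-1\big].\tag{11}$$

*Removing the conditioning on $A$.* For any nonnegative function $F$ of the two draws,

$$\mathbb E^*F\le\Big(\mathbb E\big[F^2\exp(\beta^2d_1p^2p')\big]\Big)^{1/2}.\tag{12}$$

To prove this, use the reference law in which $Y$ has its marginal distribution and $A$ is independent pure noise. Let $\mathcal L$ be the density of the actual law of $(Y,A)$ against it. Write $\langle\cdot\rangle$ for the posterior average given $(Y,A)$. Cauchy–Schwarz and Jensen give

$$\mathbb E^*F=\mathbb E_{\rm ref}[\mathcal L\langle F\rangle]\le\big(\mathbb E_{\rm ref}[\mathcal L^2\langle F^2\rangle]\big)^{1/2}.$$

The factor $\mathcal L^2$ cancels the two posterior normalizations. Integrating the two remaining Gaussian likelihood ratios over $A$ gives $\exp(\beta^2d_1p^2p')$, which proves (12).

*Overlaps given $Y$.* Each used coordinate of $\sqrt nY$ has the form $a\varepsilon+Z$, with $\varepsilon$ a uniform sign and $a^2\le1$. The product of two posterior signs has mean

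$$\mathbb E\tanh^2\big(a(a\varepsilon+Z)\big)\le a^2(1+a^2)\le2a^2.$$

These products are independent across coordinates. Thus $0\le\mathbb Ep\le\lambda_1$ and $0\le\mathbb Ep'\le\lambda_2$. Put

$$\Xi=d_1(p-\mathbb Ep)^2+d_2(p'-\mathbb Ep')^2.$$

By Hoeffding's lemma, under $\mathbb E$ this is a sum of squares of two independent 1-subgaussian variables. Each such variable $V$ satisfies $\mathbb Ee^{V^2/4}\le\sqrt2$. Hence

$$\mathbb Ee^{\Xi/4}\le2.\tag{13}$$

*Splitting the expectation.* Let $\mathcal G=\{|p|\le2\lambda_1,\ |p'|\le2\lambda_2\}$. On $\mathcal G$, the integrand in (11) is at most $e^{\alpha^2}-1$.

Outside $\mathcal G$, we have $d_1p^2\le4\Xi$. Indeed, if $|p|>2\lambda_1$, then $|p-\mathbb Ep|\ge|p|/2$. Otherwise $|p'-\mathbb Ep'|>\lambda_2\ge|p|/2$, and $d_2\ge d_1$. Therefore, outside $\mathcal G$,

$$\begin{aligned}\beta^2d_1p^2|p'|&\le\beta^2d_1p^2\lambda_2+\beta^2d_1|p|\,|p'-\mathbb Ep'|\\&\le\big(4\beta^2\lambda_2+2\beta^2/\sqrt\kappa\big)\Xi\le\Xi/8.\end{aligned}$$

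Since $|p|^j|p'|^i\le p^2$, the integrand in (11) is there at most

$$e^{4\alpha^2\Xi}-1\le64\alpha^2e^{\Xi/16},$$

by convexity and $64\alpha^2\le1$. Apply (12) with $F=64\alpha^2e^{\Xi/16}\mathbf 1_{\mathcal G^c}$, and then use (13). We obtain

$$\chi^2(Q_{\pm1}\|Q_0)\le e^{\alpha^2}-1+64\sqrt2\,\alpha^2<0.01.\qquad∎$$

### C.3 PROOF OF THEOREM 1

Since $d_1\asymp_kd$ and $w^k=\rho^jr^i$, the hypotheses of Lemma 8 hold whenever

$$n\le c_k\min\{d/r^2,\ d^{1-1/k}/w^2\}$$

for a small enough $c_k>0$. The inequality $\operatorname{TV}\le\frac12\sqrt{\chi^2}$ then gives $\operatorname{TV}(Q_{b_+},Q_{b_-})\le0.1$. With the two labels equally likely, the Bayes error for recovering the label from $(Y,A,T)$ is at least $0.45$.

Suppose every task in the class had a rule satisfying (2) and (3) at this sample size. Given $(A,T)$, use the rule for the corresponding $S$, and guess $b_+$ when it certifies. The measurement noise is independent of the construction. By Lemma 7, the conditional Bayes error is therefore at most $0.05+\mathbb P(\mathcal E^c\mid A,T)$. Averaging gives at most $0.1$, a contradiction.

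This proves the lower bound. Appendix A proves the upper bound. ∎
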